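# Aggregated formulations for the travelling salesman problem with positional consistency constraints: idle times and stronger bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the travelling salesman problem with positional consistency constraints (CTSP), a client shared by several routes must occupy the same position in all of them. Gouveia, Paias and Ponte proved that, when routes have no idle times, the CTSP has a valid compact *aggregated* model, that is, one without route-indexed variables. They left the case of idle times open. We allow up to $g$ idle positions between successive clients of a route and determine how far their theorem extends, in both sets of variables that they suggested. If no further variables are used, compact valid aggregated formulations exist for all instances if and only if $g\le 2$ with four-index variables, and if and only if $g\le1$ with three-index variables. For every $g$ we give a valid aggregated model with exponentially many inequalities, separable in polynomial time. We also show that, in these variables, a compact model can always match the linear programming bound of the route-indexed Picard–Queyranne model if and only if $g=0$. For $g=0$ our model dominates that bound, strictly on some instances. Finally, we prove that the aggregated Fox–Gavish–Graves model is valid when all routes have full length, which answers another question of the same authors.

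**Keywords** Combinatorial optimisation · Travelling salesman problem · Positional consistency · Aggregated formulations · Idle times

## 1 Introduction

Consistency requirements couple routes that could otherwise be planned separately (see the survey [Kovacs et al., 2014]). For the travelling salesman problem, consistency of arrival times was studied in [Subramanyam and Gounaris, 2016] and, with waiting allowed, in [Subramanyam and Gounaris, 2017]. The positional version, denoted here by CTSP, is due to [Gouveia et al., 2023]. In their application a route is the working day of a healthcare professional and a position is a time slot. A task shared by several professionals must receive a single slot.

The direct way of modelling the CTSP uses one copy of the model of [Picard and Queyranne, 1978] per route, and is called the $PQ$ model. Removing the route index is delicate when a client can be visited by several routes (see [Munari and Savelsbergh, 2022] for the case of split deliveries). The main theorem of [Gouveia et al., 2023], their Theorem 3.5, shows that it can be done for the CTSP: their aggregated model $APQ$ is valid. Three matters remained unresolved.

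- The proof needs each route to occupy consecutive positions. To handle idle times, the authors proposed either four-index variables, which record the positions of both ends of an arc, or three-index variables with loops, as in [Gouveia, 1998]. They left open whether either choice leads to a valid aggregated model.
- The linear programming (LP) bound of $APQ$ is weaker than that of $PQ$. The strongest compact model in their hierarchy is a route-indexed one, $PQ_0$.
- The aggregated version $AFGG3$ of the model of [Fox et al., 1980] is not valid in general. They asked whether it is valid for routes of equal size.

Later work on the problem includes the matheuristic of [Gouveia et al., 2025] and the thesis [Ponte, n.d.]. We know of no earlier aggregated model for the CTSP with idle times, and of no lower bound on the size of such a model. The thesis announces enhancements of the original models. We have seen only part of its abstract, and so have not compared them with the model of Section 3.3.

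In this paper we settle all three matters. Let $g$ be the largest number of idle positions allowed between successive clients of a route, so that $g=0$ is the original problem. Table 1 summarises the results on the first two.

**Table 1:** Is there, for all instances, a polynomial-size aggregated formulation without additional variables?

| Requirement | $g=0$ | $g=1$ | $g=2$ | $g\ge3$ |
|---|---|---|---|---|
| Valid, in four-index variables | yes (known) | yes | yes | no |
| Valid, in three-index variables | yes (known) | yes | no | no |
| Valid, with LP bound at least that of the route-indexed model | yes | no | no | no |

The models behind the first two rows have the same order of numbers of variables and constraints as $APQ$. In all our models only the node position variables need to be integer. Each "no" is an unconditional exponential lower bound for systems of inequalities that do not depend on the costs.

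The lower bounds follow the hiding set approach of [Kaibel and Weltge, 2015], which goes back to the parity argument of [Jeroslow, 1975]: one exhibits many infeasible points, few of which can be cut off by a single inequality. Related arguments for fractional points appear in [Kolliopoulos and Moysoglou, 2014].

Section 2 defines the problem. Section 3 presents the formulations and proves their validity. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem definition and idle times

Consider a complete directed graph without loops on $V=\{1,\dots,n\}$, with arc costs $C_{ij}$. Node 1 is the depot and $W=V\setminus\{1\}$ is the set of clients. Route $l=1,\dots,m$ must visit a given nonempty set $V_l\subseteq W$, and every client belongs to some route. The positions are $1,\dots,T-1$, where $T-1\ge\max_l|V_l|$. Equality is assumed in [Gouveia et al., 2023], and it holds in all the instances that we construct.

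A *schedule* is a map $\pi:W\to\{1,\dots,T-1\}$ that is injective on each $V_l$. Route $l$ leaves the depot, visits $V_l$ in increasing order of $\pi$ and returns to the depot. We call $\pi$ a *$g$-schedule* if $\pi(j)-\pi(i)\le g+1$ whenever client $j$ directly follows client $i$ in some route. Starting late or finishing early does not count as idle time. The problem is to find a $g$-schedule that minimises the total cost of the routes. Taking $g\ge T$ removes any limit on idle times.

The 1-schedule in Table 2 shows the difficulty that idle times create.

**Table 2:** A schedule with idle positions

| | Position 1 | Position 2 | Position 3 |
|---|---|---|---|
| Route 1 | $a_0$ | $v$ | $b_0$ |
| Route 2 | $a_1$ | $v$ | $b_1$ |
| Route 3 | $a_0$ | idle | $b_1$ |
| Route 4 | $a_1$ | idle | $b_0$ |

Replace the arcs $(a_0,b_1)$ and $(a_1,b_0)$ by $(a_0,b_0)$ and $(a_1,b_1)$. All positions and degrees are preserved. Moreover, no arc is used more often than the number of routes containing both its ends, which is the bound on which $APQ$ relies. Yet the new arcs cannot be split into the four required routes.

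## 3 Mixed Integer Linear Programming Formulations

Section 3.1 gives the route-indexed model used for comparison, Section 3.2 the aggregated models, and Section 3.3 a stronger aggregated model for $g=0$. We use the following notation.

- $R_j=\{l:j\in V_l\}$ and $d_j=|R_j|$ for $j\in W$. The depot belongs to every route, so $d_1=m$.
- $SR_{ij}$, $SR_{ijv}$ and $SR_{ijvw}$ are the numbers of routes containing all the nodes listed. Repeated nodes are allowed.
- $LP(M)$ is the optimal value of the LP relaxation of a model $M$.

The layered graph $G(g)$ has a source $(1,0)$, a sink $(1,T)$ and a node $(j,k)$ for each client $j$ and position $k$. Each $(j,k)$ has an arc from the source and an arc to the sink. For distinct clients $i,j$ with $SR_{ij}>0$, there is an arc from $(i,s)$ to $(j,t)$ whenever $1\le t-s\le g+1$. We write $\mathrm{in}(\cdot)$ and $\mathrm{out}(\cdot)$ for the sets of arcs entering and leaving a node, and $u(A')$ for the sum of a vector $u$ over an arc set $A'$.

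All models use binary variables $p_j^k$, equal to 1 when $\pi(j)=k$, subject to

$$\sum_{k=1}^{T-1}p_j^k=1\quad\forall j\in W,\qquad p\ge0, \tag{3.1}$$

$$\sum_{j\in V_l}p_j^k\le1\quad\forall l,k. \tag{3.2}$$

The binary solutions of (3.1)–(3.2) are exactly the schedules.

### 3.1 The route-indexed model

The model $PQ(g)$ has, for each route $l$, a flow $z^l\ge0$ on the subgraph of $G(g)$ induced by the source, the sink and the copies of the clients in $V_l$. It minimises the total cost of these flows subject to (3.1), (3.2) and

$$z^l(\mathrm{out}(1,0))=1,\qquad z^l(\mathrm{in}(j,k))=z^l(\mathrm{out}(j,k))=p_j^k\quad\forall l,\ \forall j\in V_l,\ \forall k. \tag{3.3}$$

Since $G(g)$ is acyclic, $z^l$ is a convex combination of source–sink paths. If $p$ is binary, each of these paths visits precisely the client nodes $(j,\pi(j))$, $j\in V_l$. Hence $PQ(g)$ is valid.

The model $PQ(0)$ is the $PQ$ model of [Gouveia et al., 2023], written with node position variables. Their model $PQ_0$ additionally forbids route $l$ to have its first client after position $T-|V_l|$, or its last client before position $|V_l|$.

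### 3.2 Aggregated formulations

The *four-index variable* $u_{ij}^{st}$ counts the routes that use the arc of $G(g)$ from $(i,s)$ to $(j,t)$. The *three-index variables* $y$ and the arc totals $h$ are

$$y_{ij}^t=\sum_su_{ij}^{st}\ \ (j\in W),\qquad y_{i1}^{s+1}=u_{i1}^{sT},\qquad h_{ij}=\sum_ty_{ij}^t. \tag{3.4}$$

Variables that correspond to no arc are read as zero. The objective function is always $\sum C_{ij}h_{ij}$. For $g=0$, both $u$ and $y$ are the arc variables of $APQ$. Every $g$-schedule determines values of $(p,u)$ and of $(p,y)$, which we call its *vector*.

A *four-index formulation* of an instance is a system of linear inequalities in $(p,u)$ satisfied by the vector of every $g$-schedule. It may depend in any way on $g$, $T$ and the sets $V_l$, but not on the costs. It is *valid* if it has no other integer solutions. Its *size* is its number of inequalities, with bounds included and equations counted twice. *Three-index formulations* are defined in the same way in $(p,y)$.

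Loop variables add nothing to this definition. The number of routes waiting at client $i$ during position $k$ is $d_i\sum_{s<k}p_i^s-\sum_{t\le k}\sum_jy_{ij}^t$. This expression has integer coefficients, so loop variables can be eliminated by substitution without losing validity or increasing the size.

The *base system* consists of (3.1), (3.2) and

$$u\ge0,\qquad u(\mathrm{out}(1,0))=m,\qquad u(\mathrm{in}(j,k))=u(\mathrm{out}(j,k))=d_jp_j^k\quad\forall j\in W,\ \forall k. \tag{3.5}$$

Consider a solution in which $p$ is binary and $u$ is real. Let $\pi$ be the schedule given by $p$, which is not yet known to be a $g$-schedule. Let $\bar h_{ij}$ be the number of its routes that traverse $(i,j)$.

By (3.5), the only client nodes carrying flow are the nodes $(j,\pi(j))$. Thus, for clients $i$ and $j$, either $h_{ij}=0$, or $1\le\pi(j)-\pi(i)\le g+1$ and $h_{ij}=u_{ij}^{\pi(i)\pi(j)}$. Counting the flow that enters clients gives

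$$\sum_{i,j\in W}h_{ij}=\sum_{j\in W}d_j-m=\sum_{l=1}^m(|V_l|-1)=\sum_{i,j\in W}\bar h_{ij}. \tag{3.6}$$

The first lemma compares upper bounds with a known total. This device is also used, for $g=0$, in Lemmas 3.3 and 3.4 of [Gouveia et al., 2023]. The total (3.6) has the advantage of being unaffected by idle times.

**Lemma 3.1.** *Let $(p,u)$ satisfy the base system with $p$ binary. If $h_{ij}\le\bar h_{ij}$ for all clients $i,j$, then $\pi$ is a $g$-schedule and $(p,u)$ is its vector.*

*Proof.* By (3.6), $h_{ij}=\bar h_{ij}$ for all clients $i,j$. If $j$ directly follows $i$ in a route, then $h_{ij}>0$, and so $\pi(j)-\pi(i)\le g+1$. Hence $\pi$ is a $g$-schedule, and $u$ agrees with its vector on the arcs between clients. Equations (3.5) then determine $u$ on the arcs incident to the source and the sink. □

#### 3.2.1 A compact four-index model for $g\le2$

For $g\le2$, the model $APQ(g)$ consists of the base system and the following inequalities, one for each arc of $G(g)$ between clients:

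$$u_{ij}^{k,k+1}\le SR_{ij}, \tag{3.7}$$

$$u_{ij}^{k,k+2}\le SR_{ij}-\sum_{v\in W}SR_{ijv}\,p_v^{k+1}, \tag{3.8}$$

$$u_{ij}^{k,k+3}\le SR_{ij}-\sum_{v\in W}SR_{ijv}\,(p_v^{k+1}+p_v^{k+2})+\sum_{\substack{v,w\in W,\ v\ne w\\ SR_{vw}>0}}\frac{SR_{ijvw}}{SR_{vw}}\,u_{vw}^{k+1,k+2}. \tag{3.9}$$

These inequalities discount the routes that contain $i$ and $j$ but are busy in between. In (3.9), a route that is busy in both intermediate positions has been subtracted twice. The last sum corrects this, using the arcs of length one in place of products of position variables.

For binary $p$ satisfying (3.1)–(3.2), define

$$o_l^k=\sum_{v\in V_l}p_v^k\in\{0,1\},\qquad B_{ij}^{st}=\sum_{l\in R_i\cap R_j}\ \prod_{s<k<t}(1-o_l^k).$$

**Lemma 3.2.** *For distinct clients $i,j$ and positions $s<t$, the number of routes of $\pi$ that go directly from $i$ in position $s$ to $j$ in position $t$ is $p_i^sp_j^tB_{ij}^{st}$. The right-hand sides of (3.7) and (3.8) equal $B_{ij}^{k,k+1}$ and $B_{ij}^{k,k+2}$. The right-hand side of (3.9) equals $B_{ij}^{k,k+3}$ once each $u_{vw}^{k+1,k+2}$ is replaced by $SR_{vw}\,p_v^{k+1}p_w^{k+2}$.*

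*Proof.* The number $B_{ij}^{st}$ counts the routes that contain $i$ and $j$ and have no client strictly between positions $s$ and $t$. This gives the first statement. For the others, expand the product and use

$$\sum_{l\in R_i\cap R_j}o_l^{k}=\sum_{v\in W}SR_{ijv}\,p_v^k,\qquad \sum_{l\in R_i\cap R_j}o_l^{k+1}o_l^{k+2}=\sum_{v,w\in W}SR_{ijvw}\,p_v^{k+1}p_w^{k+2}.$$

In the last sum, the terms with $v=w$ or $SR_{vw}=0$ vanish. □

**Theorem 3.1.** *For $g\in\{0,1,2\}$, the solutions of $APQ(g)$ with $p$ binary and $u$ real are exactly the vectors of the $g$-schedules. The model has $O(n^2T)$ variables and $O(n^2T+mT)$ constraints.*

*Proof.* The vector of a $g$-schedule satisfies the base system. By Lemma 3.2, it has $u_{vw}^{k+1,k+2}=SR_{vw}\,p_v^{k+1}p_w^{k+2}$. Each of (3.7)–(3.9) therefore reads $p_i^sp_j^tB_{ij}^{st}\le B_{ij}^{st}$, which holds.

Conversely, take a solution with $p$ binary. By (3.5) and (3.7),

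$$u_{vw}^{k+1,k+2}\le SR_{vw}\,p_v^{k+1}p_w^{k+2}.$$

These variables have nonnegative coefficients on the right-hand side of (3.9). Lemma 3.2 then gives $u_{ij}^{st}\le B_{ij}^{st}$ for every arc between clients. Whenever $h_{ij}>0$, we obtain

$$h_{ij}=u_{ij}^{\pi(i)\pi(j)}\le B_{ij}^{\pi(i)\pi(j)}=\bar h_{ij},$$

and Lemma 3.1 applies. The counts follow because $G(2)$ has $O(n^2T)$ arcs. □

The model $APQ(0)$ is the $APQ$ model, up to redundant constraints. Thus Theorem 3.5 of [Gouveia et al., 2023] is the case $g=0$ of Theorem 3.1 with $u$ required to be integer. The new rows are denser: (3.8) has $O(n)$ terms and (3.9) has $O(n^2)$.

#### 3.2.2 A compact three-index model for $g\le1$

The *three-index base system*, defined for every $g$, consists of (3.1), (3.2), $y\ge0$ and

$$\sum_{i\in V}y_{ij}^t=d_jp_j^t\quad\forall j\in W,\ \forall t,\qquad\qquad \sum_{j\in V}h_{ij}=d_i\quad\forall i\in V, \tag{3.10}$$

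$$y_{i1}^t\le d_ip_i^{t-1},\qquad \sum_{j\in W}y_{ij}^t\le d_i\sum_{s=\max\{1,\,t-g-1\}}^{t-1}p_i^s\qquad\forall i\in W,\ \forall t. \tag{3.11}$$

The vector of every $g$-schedule satisfies it. Conversely, given a solution with $p$ binary, set $u_{ij}^{st}=p_i^sy_{ij}^t$ on the arcs between clients, and copy the values on the depot arcs. By (3.11), relations (3.4) hold and all the flow leaving client $i$ leaves from $(i,\pi(i))$. By (3.10), $u$ then satisfies (3.5). Hence Lemma 3.1 also applies to this system.

For $g\le1$ we add

$$y_{ij}^t\le SR_{ij}-\sum_{v\in W\setminus\{i\}}SR_{ijv}\,p_v^{t-1}\qquad\forall i,j\in W,\ i\neq j,\ \forall t=2,\dots,T-1. \tag{3.12}$$

**Theorem 3.2.** *For $g\in\{0,1\}$, the solutions of the three-index base system and (3.12) with $p$ binary and $y$ real are exactly the vectors of the $g$-schedules. This model also has $O(n^2T)$ variables and $O(n^2T+mT)$ constraints.*

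*Proof.* For binary $p$, the right-hand side of (3.12) counts the routes that contain $i$ and $j$ and have no client other than $i$ in position $t-1$. Any route that moves from $i$ to $j$ and serves $j$ in position $t$ is of this kind. Thus the vectors of $g$-schedules satisfy (3.12).

Conversely, suppose that $p$ is binary and $h_{ij}>0$ for clients $i,j$. Put $t=\pi(j)$. Then $h_{ij}=y_{ij}^t$ and $\pi(i)\in\{t-1,t-2\}$. In both cases, the routes counted by the right-hand side of (3.12) are exactly those in which $j$ directly follows $i$. Hence $h_{ij}\le\bar h_{ij}$, and Lemma 3.1 applies. □

#### 3.2.3 A model for arbitrary idle times

For general $g$ we use inequalities of the type found in Hall's theorem [Hall, 1935]:

$$\sum_{\substack{j\in W\setminus\{i\}\\R_i\cap R_j\subseteq L}}h_{ij}\le|L|,\qquad \sum_{\substack{j\in W\setminus\{i\}\\R_i\cap R_j\subseteq L}}h_{ji}\le|L|\qquad\forall i\in W,\ \forall L\subseteq R_i. \tag{3.13}$$

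Only routes in $L$ can use the arcs in these sums, and each of them enters and leaves $i$ once. Hence every schedule satisfies (3.13).

There are $2\sum_{i\in W}2^{d_i}\le n2^{m+1}$ such inequalities. Their number is polynomial when each client belongs to $O(\log n)$ routes.

**Theorem 3.3.** *For every $g$, the solutions of either base system and (3.13), with $p$ binary and real arc variables, are exactly the vectors of the $g$-schedules. Inequalities (3.13) can be separated in polynomial time.*

*Proof.* Take a solution with $p$ binary. For a client $i$ and a set $S$ of other clients, write $h(i,S)=\sum_{j\in S}h_{ij}$ and $h(S,i)=\sum_{j\in S}h_{ji}$. Let $\rho_i(S)$ be the number of routes containing $i$ and at least one client of $S$. Choosing these routes as $L$ in (3.13) gives

$$h(i,S)\le\rho_i(S),\qquad h(S,i)\le\rho_i(S).$$

First, let $U_j$ be the set of clients in positions before $\pi(j)$. Then $\rho_j(U_j)$ counts the routes in which $j$ has a client as its predecessor, so $h(U_j,j)\le\bar h(U_j,j)$. By (3.6), equality holds for every $j$.

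Second, let $S_i(t)=\{j\in W:\pi(i)<\pi(j)\le t\}$. A route containing $i$ meets $S_i(t)$ exactly when the successor of $i$ in that route lies in $S_i(t)$. Therefore

$$h(i,S_i(t))\le\rho_i(S_i(t))=\bar h(i,S_i(t)). \tag{3.14}$$

Summed over $i$, the two outer terms become $\sum_{\pi(j)\le t}h(U_j,j)$ and $\sum_{\pi(j)\le t}\bar h(U_j,j)$. These are equal by the first step, so (3.14) is an equality for all $i$ and $t$.

Third, let $t=\pi(j)>\pi(i)$ and $S=S_i(t-1)$. The routes that contain $i$ and $j$ and miss $S$ are those that traverse $(i,j)$. Hence

$$h(i,S)+h_{ij}\le\rho_i(S\cup\{j\})=\rho_i(S)+\bar h_{ij}.$$

Since $h(i,S)=\rho_i(S)$, we get $h_{ij}\le\bar h_{ij}$, and Lemma 3.1 applies.

To separate the first family for a given $i$ and $h\ge0$, build the following network. An arc of capacity $h_{ij}$ joins a source to each client $j\ne i$. Arcs of infinite capacity join $j$ to the routes in $R_i\cap R_j$. An arc of capacity 1 joins each route in $R_i$ to a sink. The cheapest cut with exactly the routes of $L$ on the source side has capacity

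$$|L|+\sum_{j:\,R_i\cap R_j\not\subseteq L}h_{ij}.$$

A minimum cut thus gives a most violated inequality, if there is one. The second family is handled in the same way. □

#### 3.2.4 The aggregated $FGG3$ model

Let $g=0$. The model $AFGG3$ of [Gouveia et al., 2023] has variables $p$ and $y\ge0$, where index 1 is allowed only on arcs leaving the depot and index $T$ only on arcs entering it. Its constraints are (3.1), (3.2), (3.10), $\sum_ih_{i1}=m$, the bounds $h_{ij}\le SR_{ij}$, and

$$\sum_{i,k}k\,y_{ji}^k-\sum_{i,k}k\,y_{ij}^k=d_j\qquad\forall j\in W. \tag{3.15}$$

With the horizon used in that paper, routes of equal size have $T-1$ clients each.

**Theorem 3.4.** *If $|V_l|=T-1$ for every $l$, then $AFGG3$ is valid, even when $y$ is allowed to be real.*

*Proof.* The vectors of 0-schedules clearly satisfy the model. Conversely, let $p$ be binary and let $P_k$ be the set of clients in position $k$. Every route fills every position, so $\sum_{j\in P_k}d_j=m$. By (3.10) and (3.15), the flow leaving a client of $P_k$ has average index $k+1$.

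No index exceeds $T$, so the $m$ units leaving $P_{T-1}$ all have index $T$. They enter the depot and exhaust its indegree. Together with (3.10), this shows that the total flow with index $k$ is $m$ for every $k$.

We claim that, for $k=T,T-1,\dots,2$, the flow with index $k$ is exactly the flow leaving $P_{k-1}$. The case $k=T$ was just shown. Suppose that the claim holds for all indices above $k$. Then the flow leaving $P_{k-1}$ has indices at most $k$ and average index $k$, so all of it has index $k$. It amounts to $m$ units, and is therefore all the flow with that index. This proves the claim.

The solution thus satisfies (3.5) and (3.7) with $g=0$, and Theorem 3.1 applies. □

### 3.3 An enhanced formulation

We keep $g=0$ and show that aggregation can improve the LP bound. Without idle times, if one route moves from client $i$ to client $j$, then so does every route containing both. The route-indexed variables of an arc between clients are thus copies of one product $p_i^{k-1}p_j^k$. We identify these copies, as is done in linearisations of the quadratic assignment problem [Adams and Johnson, 1994].

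For $j\in V_l$ and each position $k$, define the linear expressions

$$\varphi_j^{kl}=p_j^k-\sum_{i\in V_l\setminus\{j\}}\frac{y_{ij}^k}{SR_{ij}},\qquad \psi_j^{kl}=p_j^k-\sum_{i\in V_l\setminus\{j\}}\frac{y_{ji}^{k+1}}{SR_{ij}}.$$

The *strong aggregated model* $SAPQ$ has only the variables $(p,y)$ of $APQ$. Its constraints are (3.1), (3.2), $y\ge0$ and

$$\varphi_j^{kl}\ge0,\qquad\psi_j^{kl}\ge0,\qquad\sum_{j\in V_l}\sum_k\varphi_j^{kl}=1, \tag{3.16}$$

$$\varphi_j^{kl}=0\ \text{ if }k>T-|V_l|,\qquad\psi_j^{kl}=0\ \text{ if }k<|V_l|, \tag{3.17}$$

$$y_{1j}^k=\sum_{l\in R_j}\varphi_j^{kl},\qquad y_{j1}^{k+1}=\sum_{l\in R_j}\psi_j^{kl}, \tag{3.18}$$

for all admissible indices. Apart from nonnegativity of the variables, there are $O(T\sum_l|V_l|)$ constraints, as in $PQ(0)$.

**Theorem 3.5.** *For $g=0$, the model $SAPQ$ is valid, even when $y$ is allowed to be real, and $LP(SAPQ)\ge LP(PQ_0)$. There is an instance with five nodes, two routes and costs in $\{0,1\}$ for which $LP(PQ_0)=0$, while $LP(SAPQ)$ equals the optimal value 1.*

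*Proof.* The vector of a 0-schedule has $y_{ij}^k/SR_{ij}=p_i^{k-1}p_j^k$ on the arcs between clients. Hence $\varphi_j^{kl}$ indicates that route $l$ starts with client $j$ in position $k$, and $\psi_j^{kl}$ indicates that it ends there. Constraints (3.16)–(3.18) follow.

Now take any solution of the LP relaxation. For route $l$, define a flow as follows, for $i,j\in V_l$:

- $y_{ij}^k/SR_{ij}$ on the arc from $(i,k-1)$ to $(j,k)$;
- $\varphi_j^{kl}$ on the arc from the source to $(j,k)$;
- $\psi_j^{kl}$ on the arc from $(j,k)$ to the sink.

By (3.16) and the definitions of $\varphi$ and $\psi$, these flows are nonnegative and satisfy (3.3). By (3.17), they obey the additional restrictions of $PQ_0$. They sum to $y$, by the definition of $SR_{ij}$ and by (3.18). This proves the inequality between the bounds. For binary $p$, validity follows from that of $PQ(0)$.

For the last statement, let $V_1=\{2,3,4\}$, $V_2=\{2,3,5\}$ and $T=4$. Give cost 1 to the arcs $(2,4)$, $(4,3)$, $(3,5)$ and $(5,2)$, and cost 0 to all others. For route 1, average the three cyclic shifts of the order $(2,3,4)$. For route 2, average those of $(3,2,5)$. Both averages have cost 0 and give every position variable the value $1/3$, so $LP(PQ_0)=0$.

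In $SAPQ$, the equations $\psi_2^{k1}=\psi_2^{k2}=0$ for $k=1,2$ give $h_{24}=h_{25}$. The equations $\varphi_3^{k1}=\varphi_3^{k2}=0$ for $k=2,3$ give $h_{43}=h_{53}$. Using (3.17) for client 5, the cost equals

$$(h_{25}+h_{35})+(h_{52}+h_{53})=(p_5^2+p_5^3)+(p_5^1+p_5^2)\ge1.$$

The schedule with orders $(2,3,4)$ and $(2,3,5)$ has cost 1. □

In this example the fractional flow of each route is a convex combination of tours. Therefore $LP(PQ_0)$ remains 0 after adding any inequalities that are valid for the routes taken in isolation, such as subtour elimination constraints.

## 4 Lower bounds on the size of aggregated formulations

We now prove the negative entries of Table 1. Each construction has $r$ blocks that can be scheduled independently, and four clients $a_0,a_1,b_0,b_1$ common to the blocks. The infeasible points come from the exchange of arcs described after Table 2.

Let $D_0$ be the incidence vector of the arcs $(a_0,b_0)$ and $(a_1,b_1)$, and $D_1$ that of $(a_0,b_1)$ and $(a_1,b_0)$. The positions of these arcs are specified in each construction, and the $p$-entries are zero. We write $\oplus$ for addition modulo 2.

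**Lemma 4.1.** *Let $K$ be a finite set, let $K^-\subseteq K$ have $\nu\ge2$ elements, and let $\kappa$ be a positive integer. Consider vectors $\Phi(x)=\Phi_0+\sum_{e=1}^r\Phi_e(x_e)$, for $x\in K^r$, and a vector $\delta$. Suppose that probability distributions $\mu^+$ on $K$ and $\mu^-$ on $K^-$ satisfy*

$$\mathbb E_{\mu^+}\Phi_e-\mathbb E_{\mu^-}\Phi_e=\delta/\kappa\qquad\forall e=1,\dots,r. \tag{4.1}$$

*Then a linear inequality satisfied by every $\Phi(x)$ is violated by $\Phi(x)+\delta$ for at most*

$$\sum_{i=0}^{\kappa-1}\binom ri(\nu-1)^{r-i}$$

*of the $\nu^r$ choices of $x\in(K^-)^r$.*

*Proof.* Write the inequality as $\lambda\cdot\xi\le\lambda_0$. For each $e$, let $x_e^-$ minimise $\lambda\cdot\Phi_e$ over $K^-$, and let $x_e^+$ maximise it over $K$. By (4.1),

$$\lambda\cdot\Phi_e(x_e^+)-\lambda\cdot\Phi_e(x_e^-)\ge\lambda\cdot\delta/\kappa.$$

Suppose that $x_e=x_e^-$ for at least $\kappa$ indices $e$. Change exactly $\kappa$ of these coordinates to $x_e^+$ and call the result $x'$. Then $\lambda\cdot(\Phi(x)+\delta)\le\lambda\cdot\Phi(x')\le\lambda_0$. A violation therefore requires $x_e=x_e^-$ for fewer than $\kappa$ indices, which gives the count. □

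### 4.1 Four-index variables and three idle positions

**Theorem 4.1.** *For every $r\ge1$ there is an instance with $n=6r+13$, $m=16r+1$ and $T=9$ such that, for every $g\ge3$, each valid four-index formulation has size at least $(4/3)^r$.*

*Proof.* Each block has six clients of its own, $v_{c,\sigma}$ for $c\in\{1,2,3\}$ and $\sigma\in\{0,1\}$, and the sixteen routes

$$\{a_\alpha,\ v_{1,\sigma_1},\ v_{2,\sigma_2},\ v_{3,\sigma_3},\ b_{\alpha\oplus\sigma_1\oplus\sigma_2\oplus\sigma_3}\},\qquad\alpha,\sigma_1,\sigma_2,\sigma_3\in\{0,1\}.$$

One further route has eight clients of its own, kept in a fixed order. Its only purpose is to make $T-1=\max_l|V_l|$.

Place $a_0,a_1$ in position 1 and $b_0,b_1$ in position 5, and take $D_0,D_1$ with these positions. A block has a state $(X_1,X_2,X_3)\in K=\{0,1\}^3$. In this state, client $v_{c,X_c}$ is *late*, in position $5+c$, and client $v_{c,1-X_c}$ is *early*, in position $1+c$.

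Every $x\in K^r$ gives a 3-schedule. Let $\Phi(x)$ be its vector, where $\Phi_e$ collects the positions of the six clients of block $e$ and the arcs of its routes.

Fix $I\subseteq\{1,2,3\}$. Exactly two routes of the block have $I$ as the set of indices $c$ of their early clients. They have the same $v$-clients, and together they contain each of $a_0,a_1,b_0,b_1$ once. The positions that they occupy do not depend on the state. The identity of their client with index $c$ depends only on $X_c$.

Consequently, adding corresponding arcs of these two routes gives a vector that depends on at most two of $X_1,X_2,X_3$, unless the arcs go from an $a$-client to a $b$-client. The exception occurs only for $I=\emptyset$, where $\sigma_c=X_c$ for all $c$. Thus

$$\Phi_e(X_1,X_2,X_3)=D_{X_1\oplus X_2\oplus X_3}+(\text{terms each depending on at most two coordinates}).$$

Let $K^-$ be the four states of odd parity. Let $\mu^-$ and $\mu^+$ be uniform on the odd and even states, respectively. Any two coordinates have the same joint distribution under both. Hence (4.1) holds with $\delta=D_0-D_1$ and $\kappa=1$.

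Each point $\Phi(x)+\delta$ is integer. It has the same $p$ as $\Phi(x)$ but a different $u$, so it is not the vector of a schedule. A valid formulation must cut it off for all $4^r$ choices of $x\in(K^-)^r$. By Lemma 4.1, one inequality does so for at most $3^r$ choices. □

### 4.2 Three-index variables and two idle positions

Inequality (3.9) reads a product of two position variables from an arc of length one. Three-index variables add up arcs of different lengths, and the next construction uses this to conceal the product.

**Theorem 4.2.** *For every $r\ge1$ there is an instance with $n=5r+11$, $m=10r+1$ and $T=7$ such that, for every $g\ge2$, each valid three-index formulation has size at least $(4/3)^r/(r+1)^4$.*

*Proof.* Each block has five clients of its own, $v_0,v_1,w_0,w_1,c$. It has eight *main* routes and two *auxiliary* routes, respectively

$$\{a_\alpha,v_\sigma,w_\tau,b_{\alpha\oplus\sigma\oplus\tau}\}\quad(\alpha,\sigma,\tau\in\{0,1\})\qquad\text{and}\qquad\{v_\sigma,w_0,w_1,c\}\quad(\sigma\in\{0,1\}).$$

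One further route has six clients of its own, kept in a fixed order.

Place $a_0,a_1$ in position 2 and $b_0,b_1$ in position 5, and give the arcs of $D_0,D_1$ index 5. In state $(X,Y,Z)\in K=\{0,1\}^3$, a block is scheduled as follows:

- $v_X$ is in position 3 and $v_{1-X}$ in position 1;
- $w_Y$ is in position 4 and $w_{1-Y}$ in position 6;
- $c$ is in position 2 if $Z=0$, and in position 5 if $Z=1$.

Main routes occupy positions 2 and 5, and auxiliary routes occupy positions 4 and 6. So every $x\in K^r$ gives a 2-schedule. Let $\Phi(x)$ be its three-index vector, split by blocks as before.

Pair the main routes as in the previous proof. The only resulting terms that depend on both $X$ and $Y$ are $D_{X\oplus Y}$ and two copies of the arc $(v_X,w_Y)$. The auxiliary routes visit their clients in the orders

$$Z=0:\quad(c,v_X,w_Y,w_{1-Y})\ \text{ and }\ (v_{1-X},c,w_Y,w_{1-Y}),$$

$$Z=1:\quad(v_X,w_Y,c,w_{1-Y})\ \text{ and }\ (v_{1-X},w_Y,c,w_{1-Y}).$$

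Let $E_{\sigma,\tau}$ be the unit vector of the variable $y_{v_\sigma w_\tau}^4$. We obtain

$$\Phi_e(X,Y,Z)=D_{X\oplus Y}+3E_{X,Y}+Z\,E_{1-X,Y}+(\text{terms each independent of }X\text{ or of }Y).$$

Give state $(X,Y,Z)$ the weight $(-1)^{X+Y}\omega_Z$, where $\omega_0=-2$ and $\omega_1=3$, and form the weighted sum of $\Phi_e$ over $K$. Terms independent of $X$ or of $Y$ cancel. The coefficient of $E_{\sigma,\tau}$ is

$$(-1)^{\sigma+\tau}\big(3(\omega_0+\omega_1)-\omega_1\big)=0.$$

What remains is $2(\omega_0+\omega_1)(D_0-D_1)=2(D_0-D_1)$.

Four states have positive weights, which sum to $10$. The other four form $K^-$, and their weights sum to $-10$. Dividing the absolute weights by 10 gives distributions $\mu^+$ and $\mu^-$ that satisfy (4.1) with $\delta=D_0-D_1$ and $\kappa=5$.

As before, a valid formulation must cut off $\Phi(x)+\delta$ for all $4^r$ choices of $x\in(K^-)^r$. By Lemma 4.1, one inequality does so for at most $\sum_{i\le4}\binom ri3^{r-i}\le(r+1)^43^r$ choices. □

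On both families of instances, Theorem 3.3 gives valid formulations of size $2^{O(m)}$. The minimum size is therefore $2^{\Theta(m)}$.

A formulation smaller than the bound of Theorem 4.1 or 4.2 also returns a wrong optimal value for some costs. Suppose that it admits $\Phi(x)+\delta$, and let $\pi$ be the schedule of $x$. Give cost $m+1$ to the arcs $(i,j)$ between clients with $\pi(i)>\pi(j)$, cost 1 to the arcs of $D_1$, and cost 0 to all others. Every schedule of cost at most $m$ orders each route as $\pi$ does, so $\pi$ is optimal. The integer point $\Phi(x)+\delta$ is cheaper by 2.

### 4.3 The linear programming bound with one idle position

Finally, we show that Theorem 3.5 has no analogue once idle times are allowed.

**Theorem 4.3.** *For every $r\ge1$ there is an instance with $n=r+13$, $m=r+2$ and $T=7$ that has the following property. For every $g\ge1$ and every three-index or four-index formulation $M$ of size less than $2^r$, there are positive arc costs for which $LP(M)<LP(PQ(g))$.*

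*Proof.* By substituting (3.4), we may assume that $M$ is a four-index formulation. The routes are

$$V_e=\{a_0,a_1,b_0,b_1,v_e\}\qquad(e=1,\dots,r),$$

$$V_{r+1}=\{a_0,a_1,c_3,c_4,c_5,c_6\},\qquad V_{r+2}=\{c_1',c_2',c_3',b_0,b_1,c_6'\}.$$

**A fractional point that satisfies $M$.** Let $K=\{0,1\}^2$. For $x\in K^r$ and $(\alpha,\beta)\in K$, define a 1-schedule as follows:

- $c_k$ and $c_k'$ are in position $k$;
- $a_{1-\alpha},a_\alpha,b_\beta,b_{1-\beta}$ are in positions $1,2,4,5$;
- $v_e$ is in position 6 if $x_e=(\alpha,\beta)$, and in position 3 otherwise.

Let $\Phi(x)$ be the average of the four vectors obtained as $(\alpha,\beta)$ varies. It satisfies the inequalities of $M$. Let $\Phi_0$ be the same average with every $v_e$ kept in position 3. Then $\Phi(x)=\Phi_0+\sum_e\Phi_e(x_e)$, where $4\Phi_e(\alpha,\beta)$ is the change caused by moving $v_e$ from position 3 to position 6 in the schedule for $(\alpha,\beta)$.

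This move adds the arcs $(a_\alpha,b_\beta)$, $(b_{1-\beta},v_e)$ and $(v_e,1)$. It removes $(a_\alpha,v_e)$, $(v_e,b_\beta)$ and $(b_{1-\beta},1)$. Only the first of these six arcs depends on both $\alpha$ and $\beta$.

Take $\mu^+$ uniform on $\{(0,0),(1,1)\}$ and $\mu^-$ uniform on $K^-=\{(0,1),(1,0)\}$. Then (4.1) holds with $\kappa=1$ and $\delta=(D_0-D_1)/8$, where the arcs go from position 2 to position 4. By Lemma 4.1, each inequality excludes at most one of the $2^r$ choices of $x\in(K^-)^r$. Hence, for one such $x$, the point $\xi=\Phi(x)+\delta$ satisfies $M$. Let $h^*$ be its vector of arc totals.

**No solution of the LP relaxation of $PQ(g)$ has arc totals $h^*$.** Suppose that one does, and decompose its flows into paths. The paths of routes $r+1$ and $r+2$ make six client visits on average, and none can make more. So each of them fills all six positions.

In the support of $h^*$, clients $c_6$ and $c_6'$ can be followed only by the depot, and $c_k$ only by $c_{k+1}$ for $k=3,4,5$. Similarly, $c_1'$ can be preceded only by the depot, and $c_k'$ only by $c_{k-1}'$ for $k=2,3$. Thus every $c_k$ and $c_k'$ lies entirely in position $k$.

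By (3.1) and (3.2), the $a$-clients lie in positions 1 and 2 and fill both, and the $b$-clients do the same in positions 4 and 5. The position variables are common to all routes. Hence every path of a route containing the $a$-clients visits them in positions 1 and 2, and likewise for the $b$-clients in positions 4 and 5.

Each of the $r+1$ routes containing the $a$-clients therefore sends $p_{a_\alpha}^2$ units along $(a_{1-\alpha},a_\alpha)$. The value of $h^*$ on this arc is $(r+1)/2$, so $p_{a_\alpha}^2=1/2$ for both $\alpha$. In the same way, $p_{b_\beta}^4=1/2$ for both $\beta$.

Fix $e\le r$ and write $x_e=(\alpha,\beta)$, so that $\alpha\ne\beta$. The arcs $(a_{1-\alpha},v_e)$ and $(v_e,b_{1-\beta})$ have value $1/2$ in $h^*$, and only route $e$ can use them. The first can start only in position 2, so it carries all the flow of route $e$ that leaves $(a_{1-\alpha},2)$. The second can end only in position 4, so it carries all the flow of route $e$ that enters $(b_{1-\beta},4)$.

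The only arc from an $a$-client to a $b$-client still available to route $e$ is therefore $(a_\alpha,b_\beta)$. It follows that no route uses $(a_0,b_0)$. But $h^*$ has value $1/8$ on that arc, a contradiction.

**The costs.** The arc totals of the LP relaxation of $PQ(g)$ form a nonempty polytope that does not contain $h^*$. A separating hyperplane gives costs $C$ with

$$LP(M)\le C\cdot h^*<LP(PQ(g)).$$

The entries of $h^*$, and those of every point of this polytope, sum to $\sum_l(|V_l|+1)$. Adding a large constant to all costs makes them positive and preserves the strict inequality. □

## 5 Conclusions

We have determined how far the aggregation of the CTSP extends to idle times when only position variables and aggregated arc variables are used. Compact valid models exist for up to two consecutive idle positions with four-index variables, and for up to one with three-index variables. Beyond these limits, exponentially many inequalities are necessary in the worst case, and the polynomially separable family (3.13) is sufficient. Without idle times, the variables of $APQ$ support a compact model that dominates $PQ_0$. With idle times, no compact model in the aggregated variables always attains the route-indexed bound.

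The restriction on the variables is essential for the lower bounds. For example, add route-indexed variables $0\le q_l^{st}\le1$ to the base system, together with

$$q_l^{st}\le1-\sum_{v\in V_l}p_v^k\quad(s<k<t),\qquad u_{ij}^{st}\le\sum_{l\in R_i\cap R_j}q_l^{st}\quad(i,j\in W).$$

By Lemmas 3.1 and 3.2, this gives a compact valid model for every $g$. We do not know the smallest number of additional variables that suffices. We have also not tested the new models computationally, so their effect on solution times remains to be assessed.

## References

[Adams and Johnson, 1994] Adams, W. P. and Johnson, T. A. (1994). Improved linear programming-based lower bounds for the quadratic assignment problem. *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, 16:43–75.

[Fox et al., 1980] Fox, K. R., Gavish, B., and Graves, S. C. (1980). An n-constraint formulation of the (time-dependent) traveling salesman problem. *Operations Research*, 28(4):1018–1021.

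[Gouveia, 1998] Gouveia, L. (1998). Using variable redefinition for computing lower bounds for minimum spanning and Steiner trees with hop constraints. *INFORMS Journal on Computing*, 10(2):180–188.

[Gouveia et al., 2023] Gouveia, L., Paias, A., and Ponte, M. (2023). The travelling salesman problem with positional consistency constraints: An application to healthcare services. *European Journal of Operational Research*, 308(3):960–989.

[Gouveia et al., 2025] Gouveia, L., Paias, A., and Ponte, M. (2025). A matheuristic for the traveling salesman problem with positional consistency constraints. *International Transactions in Operational Research*. doi:10.1111/itor.70125.

[Hall, 1935] Hall, P. (1935). On representatives of subsets. *Journal of the London Mathematical Society*, 10:26–30.

[Jeroslow, 1975] Jeroslow, R. G. (1975). On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124.

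[Kaibel and Weltge, 2015] Kaibel, V. and Weltge, S. (2015). Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425.

[Kolliopoulos and Moysoglou, 2014] Kolliopoulos, S. G. and Moysoglou, Y. (2014). Extended formulation lower bounds via hypergraph coloring? arXiv:1410.1150.

[Kovacs et al., 2014] Kovacs, A. A., Golden, B. L., Hartl, R. F., and Parragh, S. N. (2014). Vehicle routing problems in which consistency considerations are important: A survey. *Networks*, 64(3):192–213.

[Munari and Savelsbergh, 2022] Munari, P. and Savelsbergh, M. (2022). Compact formulations for split delivery routing problems. *Transportation Science*, 56(4):1022–1043.

[Picard and Queyranne, 1978] Picard, J.-C. and Queyranne, M. (1978). The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling. *Operations Research*, 26(1):86–110.

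[Ponte, n.d.] Ponte, M. *The travelling salesman problem with positional consistency constraints*. Thesis, Universidade de Lisboa.

[Subramanyam and Gounaris, 2016] Subramanyam, A. and Gounaris, C. E. (2016). A branch-and-cut framework for the consistent traveling salesman problem. *European Journal of Operational Research*, 248(2):384–395.

[Subramanyam and Gounaris, 2017] Subramanyam, A. and Gounaris, C. E. (2017). A decomposition algorithm for the consistent traveling salesman problem with vehicle idling. *Transportation Science*, 52(2):386–401.
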